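# Minimax Rates for Multicategory Classification with Reject and Refine Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers that may abstain, or return a set of labels, can be trained by minimizing a bent surrogate loss. Zhang, Wang and Qiao bounded the excess surrogate risk of this method with $n$ observations, $p$ predictors, $k$ classes and penalty budget $s$. Their bounds grow at least linearly in $k$, as do those obtained from later general theory. We determine the optimal rates up to constants, for a fixed loss and explicit ranges of $s$. With the $L_1$ penalty the rate is $s\sqrt{\log(p)/n}$, free of $k$. With the $L_2$ penalty the minimax rate is $\sqrt{sp\,\kappa/n}$, where $\kappa=\min\{k,\sqrt p,\sqrt n\}$, so the cost of additional classes saturates. The original classifier attains this rate when $k\le\sqrt n$, but can miss it by a polynomial factor for larger $k$. Two regularized estimators cover the remaining cases.

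## 1 Introduction

When a wrong label is expensive, a classifier should be allowed to withhold its decision (Chow, 1970). For two classes, Bartlett and Wegkamp (2008) achieved this by bending the hinge loss at the origin. Zhang, Wang and Qiao (2018), hereafter ZWQ, combined bent losses with the angle-based coding of Zhang and Liu (2014). Their multicategory method can reject an observation or narrow its label down to a subset. These options matter most when there are many classes, so it is important to know how the estimation error depends on $k$.

The main result of ZWQ, their Theorem 1, builds on Wang and Shen (2007). With $r=\{\log(pk)/n\}^{1/2}$, it gives estimation errors of order
$$
sk\,r\log(1/r)\quad(L_1\text{ penalty}),\qquad \sqrt{sp}\,k\,r\log(1/r)\quad(L_2\text{ penalty}).\tag{1}
$$
General theory removes the logarithms from the second bound. The vector contraction inequality of Maurer (2016) gives $k\sqrt{sp/n}$. The bounds of Lei et al. (2019) for the loss of Lee, Lin and Wahba (2004), which has the same form, are also linear in $k$. Existing lower bounds concern other problems, such as sparse multinomial logistic models (Abramovich, Grinshtein and Levy, 2021) or specially constructed convex losses (Schliserman and Koren, 2024).

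This article makes three contributions. First, we sharpen both bounds in (1) for the same classifier. The number of classes disappears from the $L_1$ bound. For $k\le\sqrt n$, the factor $k$ in the $L_2$ bound becomes $\min\{\sqrt k,p^{1/4}\}$, with no logarithm.

Second, we find the minimax rates. For the $L_2$ penalty, the rate is governed by the effective number of classes
$$\kappa=\min\{k,\sqrt p,\sqrt n\}.$$
To our knowledge, this saturation has not been observed before.

Third, we show that the original classifier can be suboptimal when $k$ is much larger than $\sqrt n$, and we give estimators that remain optimal.

Section 2 reviews the setting and Section 3 defines the estimators. Section 4 states the theory and Section 5 concludes. All proofs are in the Appendix.

## 2 Background

Let $z_i=(x_i,y_i)$, $i\le n$, be i.i.d. from a distribution $P$ on $[0,1]^p\times\{1,\dots,k\}$. The first coordinate of $x$ equals 1. We write $P_n$ for the empirical measure, $Ph$ for $\int h\,dP$, and $\pi_j=P(y=j)$. The classes are coded by the unit vectors
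$$
\mathcal Y_1=(k-1)^{-1/2}\mathbf 1,\qquad \mathcal Y_j=-\frac{1+\sqrt k}{(k-1)^{3/2}}\mathbf 1+\sqrt{\frac k{k-1}}\,\mathbf e_{j-1}\quad(j\ge2)
$$
in $\mathbb R^{k-1}$. They satisfy $\sum_j\mathcal Y_j=0$ and $\sum_j\mathcal Y_j\mathcal Y_j^T=\frac k{k-1}I$.

A linear function $f=(\beta_1^Tx,\dots,\beta_{k-1}^Tx)$ has angle margins $u_j=\langle\mathcal Y_j,f(x)\rangle=\langle w_j,x\rangle$, where $w_j=\sum_q\mathcal Y_{j,q}\beta_q$. We identify $f$ with $W=(w_1,\dots,w_k)$. This is a bijection onto $\{W:\sum_jw_j=0\}$.

A *bent loss* $\ell$ is convex and nondecreasing, with $\ell'(0-)=1$ and slope $a>1$ on $(0,\infty)$. Subtracting a constant, we take $\ell(0)=0$. Define
$$
L_j(w;z)=1_{\{y\ne j\}}\ell(\langle w,x\rangle),\qquad R_j=PL_j,\qquad R(W)=\sum_jR_j(w_j),
$$
and let $\hat R_j,\hat R$ be the empirical versions.

The model is $\mathcal F(s)=\{f:J(f)\le s\}$, where $J=\sum_q\|\beta_q\|_1$ for the $L_1$ penalty and $J=\sum_q\|\beta_q\|_2^2$ for the $L_2$ penalty. The classifier of ZWQ uses any minimizer $\hat f$ of $\hat R$ over $\mathcal F(s)$. We study the estimation error
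$$\mathcal E(f)=R(f)-\min_{\mathcal F(s)}R .$$
The excess $\ell$-risk of ZWQ equals $\mathcal E(f)+d_{n,p,k}$, where $d_{n,p,k}$ is their approximation error. The minimax error is $\mathcal M=\inf_{\tilde f}\sup_P\mathbb E\,\mathcal E(\tilde f)$, with the infimum over estimators taking values in $\mathcal F(s)$.

## 3 Methodology

Both new estimators concern the $L_2$ penalty. Put $S=\{sk/(k-1)\}^{1/2}$. Replace $x$ by $x/\sqrt p$, $W$ by $W/S$, and $\ell$ by $\ell(S\sqrt p\,\cdot)/(aS\sqrt p)$. On this *standard scale*, $\|x\|\le1$, the slopes of $\ell$ lie in $[0,1]$, and the model is
$$\mathcal W=\Big\{W:\sum_jw_j=0,\ \sum_j\|w_j\|^2\le1\Big\}.$$
Risks return to the original scale on multiplication by $aS\sqrt p\le a\sqrt{2sp}$.

### 3.1 A Ridge Estimator

The ridge estimator minimizes $\hat R(W)+n^{-1/4}\sum_j\|w_j\|^2$ over $\mathcal W$. The added term forces rare classes to have small coefficients, which the constraint alone does not do.

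### 3.2 A Gibbs Estimator with Class-specific Temperatures

For ease of notation, suppose there are $2n$ observations. Compute class frequencies $\hat\pi_j$ from the first half and $\hat R_j$ from the second. Set
$$
\epsilon=\frac{p^{1/4}}{\sqrt n},\qquad \hat q_j=\hat\pi_j+\frac1k,\qquad T_j=\frac{\epsilon\hat q_j}p,\qquad \lambda_j=400^2\epsilon\Big(1+\frac{\epsilon^2}{\hat q_j}\Big).
$$
For $\theta_j\in\mathbb R^p$, consider the density
$$
\rho_j(w)=\exp\Big[\Big\{\langle\theta_j,w\rangle-\hat R_j(w)-\frac{\lambda_j}2\|w\|^2-\Lambda_j(\theta_j)\Big\}\Big/T_j\Big],
$$
where $\Lambda_j$ is the normalizing term. Choose $\theta$ to minimize $\sum_j\Lambda_j(\theta_j)-\min_{W\in\mathcal W}\langle\theta,W\rangle$. The minimizer exists and is unique, because each $\Lambda_j$ is strictly convex and coercive.

The estimator $\bar W$ consists of the means $\bar w_j=\nabla\Lambda_j(\theta_j)$ of these densities. The first-order condition for $\theta$ reads
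$$
\bar W\in\mathcal W,\qquad\langle\theta,W-\bar W\rangle\ge0\quad\text{for all }W\in\mathcal W.\tag{2}
$$
Regularized Gibbs distributions were used for convex learning by Gopi, Lee and Liu (2022). Here each class has its own temperature, and the constraints act only on the means.

## 4 Statistical Learning Theory

Throughout, $C$ denotes an absolute constant. The upper bounds hold for every $P$ and every bent loss. The lower bounds use one more condition, which the bent SVM and DWD losses of ZWQ satisfy.

**Assumption 1.** For some $u_0>0$, $\ell(u)=u$ on $[-u_0,0]$.

Positive constants $c$, and those implicit in $\asymp$, may depend on $a$ and $u_0$ only.

### 4.1 The $L_1$ Penalty

**Theorem 1.** *For the $L_1$ penalty and any $t>0$, with probability at least $1-e^{-t}$,*
$$\mathcal E(\hat f)\le Cas\sqrt{\frac{\log(2p)+t}n}.$$
*If Assumption 1 holds, $p\ge2$ and $s\le k$, then $\mathcal M\asymp s\min\{1,\sqrt{\log(p)/n}\}$.*

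For bounded $a$ and $s$, the estimation error therefore vanishes whenever $\log p=o(n)$. The condition $k=o(\sqrt n)$ required by (1) is unnecessary.

### 4.2 The $L_2$ Penalty

Let $D=p\log(1+n/p)$, and note that $D\le\min\{n,\sqrt{pn}\}$.

**Theorem 2.** *For the $L_2$ penalty and any $t>0$, with probability at least $1-e^{-t}$,*
$$
\mathcal E(\hat f)\le Ca\sqrt{sp}\left\{\sqrt{\frac{\kappa+t}n}+\frac{\sqrt k\,(\sqrt D+t)}n\right\}.
$$
*In particular, $\mathbb E\,\mathcal E(\hat f)\le Ca\sqrt{sp\,\kappa/n}$ whenever $kD\le\kappa n$. This includes every $k\le\sqrt n$.*

Taking $t=2\log n$ in Theorems 1 and 2 gives almost sure rates by the Borel–Cantelli lemma. For bounded $a$, they improve (1) by factors of order at least $k$ and $\sqrt k$, respectively. Our main result identifies the optimal rate for every $k$.

**Theorem 3.** *For the $L_2$ penalty,*
$$\mathcal M\le Ca\sqrt{\frac{sp\,\min\{k,\sqrt p,\sqrt n\}}n}.$$
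*The bound is attained by $\hat f$ if $\kappa=k$, by the ridge estimator if $\kappa=\sqrt n$, and by the Gibbs estimator otherwise. If Assumption 1 holds, $p\ge12$ and $s\le\kappa\min\{1,n/p\}$, then*
$$\mathcal M\asymp\sqrt{sp\,\kappa/n}.$$

Once $k$ exceeds $\sqrt{\min(p,n)}$, further classes do not increase the order of the minimax error. The next theorem shows that $\hat f$ does not share this property.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Suppose Assumption 1 holds, $p\ge C_0n$, $k\log k\le n$ and $sp\le nk^2$. Then for some $P$ with $d_{n,p,k}=0$, with probability at least $1/2$, every minimizer $\hat f$ for the $L_2$ penalty satisfies*
$$\mathcal E(\hat f)\ge C^{-1}\min\{1,u_0\}\,(a-1)\sqrt{spk/n}.$$

In this range Theorem 2 is sharp, and for $k>\sqrt n$ the original classifier misses the minimax rate by the factor $(k/\sqrt n)^{1/2}$. Gaps between plain and regularized empirical minimization are known in general convex learning (Shalev-Shwartz et al., 2010). Here the gap occurs for the bent SVM loss itself.

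The role of $a$ deserves comment. The bounds (1) do not display it, and ZWQ recommend the values $a_1\le1/d$ and $a_2=(k-1)(1-d)/d$, where $d$ is the cost of rejection. Our comparisons concern bounded $a$, such as $a_1$. For $a=a_2$, Theorem 1 improves (1) only by logarithmic factors. Theorem 4, with $p$ of order $n$ and $k$ of order $n^{1/3}$, shows that the $L_2$ bound in (1) cannot then hold uniformly over distributions.

Two of our arguments do not involve the dimension. They improve the kernel rate $sk\,r\log(1/r)$, $r=\{\log(k)/n\}^{1/2}$, in Theorem 2 of ZWQ.

**Corollary 1.** *Consider a separable reproducing kernel Hilbert space with $K(x,x)\le1$. Let $J$ be the sum of the squared norms and squared intercepts. Then $\mathbb E\,\mathcal E(\hat f)\le Ca\sqrt{sk/n}$, and the ridge estimator has expected error at most $Ca\sqrt s\,n^{-1/4}$ for every $k$.*

## 5 Conclusion

For a fixed bent loss and budget, additional classes cost nothing under the $L_1$ penalty, and their cost saturates under the $L_2$ penalty. These statements concern the surrogate risk. The lower bounds apply to estimators within the model and to the stated ranges of $s$. We have not determined the minimax dependence on a diverging slope $a$, or whether the second term in Theorem 2 is sharp when $p=o(n)$.

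## Appendix: Proofs

Let $\chi_i$ denote independent Rademacher signs. We use the contraction inequality in the following form (Meir and Zhang, 2003). If the $\psi_i$ are 1-Lipschitz and $G$ is arbitrary, then
$$\mathbb E\sup_v\Big\{G(v)+\sum_i\chi_i\psi_i(h_i(v))\Big\}\le\mathbb E\sup_v\Big\{G(v)+\sum_i\chi_ih_i(v)\Big\}.$$
Sections A.2–A.4 use the standard scale.

### A.1 Upper Bound in Theorem 1

**Lemma 1.** *Let $\|\cdot\|$ be a norm whose dual satisfies $\|x\|_*\le1$ for all inputs. Suppose $\Theta\ge1$ and $\mathbb E_\chi\|\sum_{i\in I}\chi_ix_i\|_*\le\Theta\sqrt{|I|}$ for all samples and index sets $I$. If $\ell$ is convex with slopes in $[0,a]$, then*
$$\mathbb E\sup_{\sum_j\|w_j\|\le B}|R(W)-\hat R(W)|\le21aB\Theta/\sqrt n.$$

*Proof.* Let $h_b(u)=(u-b)_+-(-b)_+$ and
$$Z_I=\sup_{\|w\|\le1,\,|b|\le1}\Big|\sum_{i\in I}\chi_ih_b(\langle w,x_i\rangle)\Big|.$$
Contraction gives $\mathbb E_\chi Z_I\le(2\Theta+3)\sqrt{|I|}$. The Efron–Stein inequality gives $\operatorname{Var}_\chi Z_I\le|I|$. Hence $\mathbb E_\chi Z_I^2\le26\Theta^2|I|$.

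For any $r>0$, convexity shows that on $[-1,1]$ the function $\ell(ru)/(ar)$ is a mixture of the $h_b$, with total mass at most one. Thus $|\sum_{i\in I}\chi_i\ell(\langle w,x_i\rangle)|\le a\|w\|Z_I$ for every $w$. With $I_j=\{i:y_i=j\}$,
$$
\Big|\sum_i\chi_i\sum_jL_j(w_j;z_i)\Big|\le aB\Big(Z_{\{1,\dots,n\}}+\max_jZ_{I_j}\Big).
$$
The $I_j$ partition the sample, so $\mathbb E\max_jZ_{I_j}\le(\mathbb E\sum_jZ_{I_j}^2)^{1/2}\le\Theta\sqrt{26n}$. Symmetrization finishes the proof. ∎

For each $q$, the numbers $\mathcal Y_{j,q}$ sum to zero, and at most two are positive. Therefore $\sum_j|\mathcal Y_{j,q}|\le4$, and $\sum_j\|w_j\|_1\le4s$ on $\mathcal F(s)$. Apply Lemma 1 with $\Theta=\sqrt{2\log(2p)}$. The loss is bounded by $4as$ in absolute value, and $\mathcal E(\hat f)\le2\sup|R-\hat R|$. McDiarmid's inequality now gives the tail bound. Also, $\mathcal E\le8as$ always. □

### A.2 Three Lemmas for the $L_2$ Penalty

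We first separate the classes. Let $W^*$ minimize $R$ on $\mathcal W$. By the Karush–Kuhn–Tucker conditions, there are $\mu\in\mathbb R^p$ and $\nu\ge0$, with $\nu(1-\sum_j\|w_j^*\|^2)=0$, such that $w_j^*$ minimizes
$$F_j(w)=R_j(w)-\langle\mu,w\rangle+\nu\|w\|^2$$
over $\mathbb R^p$. Interchanging subdifferential and expectation gives measurable $g_j(z)\in\partial\ell(\langle w_j^*,x\rangle)\subset[0,1]$ with
$$P[1_{\{y\ne j\}}g_jx]=\mu-2\nu w_j^*.\tag{3}$$

Choose a reference class $o$ with $\pi_o+\|w_o^*\|^2\le2/k$, which exists by averaging. Put $q_j=\pi_j+2/k$ and
$$
\phi_z(w)=\ell(\langle w,x\rangle)-\ell(\langle w_o^*,x\rangle)-g_o(z)\langle w-w_o^*,x\rangle,\qquad\Phi(w)=P\phi_z(w).
$$
Then $\phi_z$ is a nonnegative, convex, 1-Lipschitz function of $\langle w,x\rangle$. Moreover,
$$\sum_jq_j=3,\qquad\sum_j\|w_j-w_o^*\|^2\le3\quad(W\in\mathcal W).$$

**Lemma 2.** *Let $\rho_1,\dots,\rho_k$ be probability measures whose means form $\bar W\in\mathcal W$, and write $R(\rho)=\sum_j\rho_jR_j$. Define*
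$$\Delta_j=\rho_jR_j-\langle\mu,\bar w_j\rangle+\nu\|\bar w_j\|^2-F_j(w_j^*).$$
*Then $\Delta_j\ge0$, $\sum_j\Delta_j\le R(\rho)-R(W^*)$, and*
$$\rho_j\Phi+\nu\|\bar w_j-w_o^*\|^2\le\Delta_j+q_j\,\rho_j\|w-w_o^*\|.\tag{4}$$

*Proof.* The first claim follows from Jensen's inequality. The second follows from the constraints and complementary slackness. By (3) for class $o$, and since $\pi_j+\pi_o\le q_j$,
$$R_j(w)-R_j(w_o^*)\ge\Phi(w)+\langle\mu-2\nu w_o^*,w-w_o^*\rangle-q_j\|w-w_o^*\|.$$
Integrate against $\rho_j$ and use $F_j(w_j^*)\le F_j(w_o^*)$. ∎

**Lemma 3.** *Let $\rho\propto e^{-V/T}$ on $\mathbb R^p$, where $V-\frac\lambda2\|\cdot\|^2$ is convex and Lipschitz. Put $\sigma^2=T/\lambda$ and $U=\langle w,x\rangle$, with $\|x\|\le1$.*

*(a) We have $\operatorname{Cov}_\rho(w)\preceq\sigma^2I$ and $\rho V\le\min V+pT$.*

*(b) We have $\operatorname{Var}_\rho U\le4\sigma\rho|U|$.*

*(c) If $\psi$ is 1-Lipschitz and $0<t\le1/(4\sigma)$, then for any probability measure $\rho'$,*
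$$|(\rho'-\rho)\psi(U)|\le\mathrm{KL}(\rho'\|\rho)/t+4t\sigma^2.$$
*If $\psi$ is also convex and nonnegative, the last term may be replaced by $12t\sigma\,\rho\psi(U)$.*

*Proof.* Part (a) is standard. The first statement is the Brascamp–Lieb inequality. For the second, $V(w)-V(w')\le\langle\nabla V(w),w-w'\rangle$, and the right side has mean $pT$ by integration by parts.

Assume $x\ne0$. Then $U$ is log-concave with variance at most $\sigma^2$. Its distribution function satisfies $\min(F,1-F)\le2\sigma F'$ (Bobkov, 1999, Proposition 4.1). Let $m$ be its median and $h=|\psi-\psi(m)|$. For integers $r\ge2$, integration by parts on each side of $m$ gives
$$\rho h^r\le r\int h^{r-1}\min(F,1-F)\,du\le2r\sigma\,\rho h^{r-1}.$$
Thus $\rho h^r\le r!(2\sigma)^{r-1}\rho h$. Also $\rho h\le\rho|U-m|\le\min\{\sigma,\rho|U|\}$. Taking $\psi(u)=u$ and $r=2$ proves (b).

Summing the exponential series gives
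$$\log\rho\, e^{\pm t(\psi-\rho\psi)}\le\sum_{r\ge2}t^r\rho h^r/r!\le4t^2\sigma\,\rho h.$$
If $\psi$ is convex and nonnegative, then $\psi\ge\psi(m)$ on one side of $m$. Hence $\psi(m)\le2\rho\psi$ and $\rho h\le3\rho\psi$. Part (c) now follows from the entropy inequality $\rho'G\le\mathrm{KL}(\rho'\|\rho)+\log\rho e^G$. ∎

The next lemma uses offset processes, as in Liang, Rakhlin and Sridharan (2015).

**Lemma 4.** *Let $\xi=\xi(z)\in\mathbb R^p$ satisfy $\|\xi\|\le1$. Let $\psi_v(z)$ be a 1-Lipschitz function of $\langle v,\xi\rangle$ that may depend on $z$ and vanishes at zero. For $\tau>0$ and $0\le\eta\le1$, put*
$$A(\eta)=\mathbb E\sup_v\{(P-P_n)\psi_v-\eta P|\psi_v|-\tau\|v\|^2\}.$$

*(a) $A(0)\le1/(\tau n)$.*

*(b) If $\psi_v=\langle v,\xi\rangle$ and $\eta>0$, then $A(\eta)\le Cp/(\tau\eta^2n^2)$.*

*(c) If $\psi_v\ge0$ and $p\le n$, then $A(1/4)\le CD/(\tau n^2)$.*

*Proof.* Symmetrization and contraction give $A(0)\le\mathbb E\|n^{-1}\sum_i\chi_i\xi_i\|^2/\tau$, which proves (a).

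For the other parts, write
$$(P-P_n)\psi-\eta P|\psi|=(P-P_n)(\psi-\tfrac\eta2|\psi|)-\tfrac\eta2(P+P_n)|\psi|.$$
Symmetrize, and contract the 2-Lipschitz map $u\mapsto u-\frac\eta2|u|$. This gives
$$
A(\eta)\le\frac4n\,\mathbb E\sup_v\Big\{\sum_i\chi_i\psi_v(z_i)-\frac\eta4\sum_i|\psi_v(z_i)|-\frac{n\tau}4\|v\|^2\Big\}.\tag{5}
$$
We now condition on the sample.

(b) By Jensen's inequality, we may replace $\chi_i$ by $\sqrt{\pi/2}\,G_i$, with $G_i$ standard normal. It then suffices to bound $\mathbb E(-\min V)$, where
$$V(v)=-\sum_iG_iU_i+\eta'\sum_i|U_i|+\frac\lambda2\|v\|^2,\qquad U_i=\langle v,\xi_i\rangle,$$
and $\eta'$ and $\lambda$ are absolute multiples of $\eta$ and $n\tau$. Take $\rho\propto e^{-V/T}$ with $T=16/(\lambda\eta'^2)$. Gaussian integration by parts and Lemma 3(b) give
$$\mathbb E[G_i\,\rho U_i]=\mathbb E\operatorname{Var}_\rho(U_i)/T\le\eta'\,\mathbb E\rho|U_i|.$$
So $\mathbb E\rho V\ge0$, and Lemma 3(a) gives $\mathbb E(-\min V)\le pT$. This proves (b).

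(c) Let $N(v)=\sum_i\psi_v(z_i)+n\tau\|v\|^2$ and $\mathcal A_r=\{(\psi_v(z_i))_{i\le n}:N(v)\le r\}$. Put $q=4+\log(n/p)$ and $|v|_q=(\sum_i|\langle v,\xi_i\rangle|^q)^{1/q}$.

By the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3), the Euclidean unit ball is covered by $\exp\{C(\mathbb E|G|_q/\gamma)^2\}$ balls of $|\cdot|_q$-radius $\gamma$, where $G$ is a standard normal vector. Here $\mathbb E|G|_q\le\sqrt q\,n^{1/q}$. Set $\gamma_0=\{rq/(n\tau p)\}^{1/2}n^{1/q}$. Then $\{N\le r\}$ is covered by $\exp\{Cp\log(1+u^{-2})\}$ balls of radius $u\gamma_0$. For $u\ge1$ this is the inequality just stated. For $u<1$, cover each ball of radius $\gamma_0$ by $(3/u)^p$ smaller ones.

Two vectors of $\mathcal A_r$ arising from the same ball differ by at most $2u\gamma_0$ in $q$-norm and at most $2r$ in 1-norm. By Hölder's inequality their Euclidean distance is at most $2r^{1-b}(u\gamma_0)^b$, where $b=q/(2q-2)\in[1/2,2/3]$.

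Let $Z_r=\sup_{\alpha\in\mathcal A_r}\sum_i\chi_i\alpha_i$. Since $0\in\mathcal A_r$, the moment form of Dudley's inequality gives
$$
\|Z_r\|_{L^8}\le C\sqrt p\,r^{1-b}\gamma_0^b\int_0^\infty\sqrt{\log(1+u^{-2})}\,u^{b-1}du\le Cr(r_0/r)^{b/2},
$$
where $r_0=qp(n/p)^{2/q}/(n\tau)\le CD/(n\tau)$. In particular $\|Z_{2^lr_0}\|_{L^8}\le C2^{3l/4}r_0$ for $l\ge0$. Split the supremum in (5) into dyadic ranges of $N(v)$. Its expectation is at most
$$
\mathbb EZ_{r_0}+\sum_{l\ge1}\mathbb E(Z_{2^lr_0}-2^{l-5}r_0)_+\le Cr_0+\sum_{l\ge1}\frac{\mathbb EZ_{2^lr_0}^8}{(2^{l-5}r_0)^7}\le Cr_0 .\qquad∎
$$

### A.3 Proof of Theorem 2

For $W\in\mathcal W$ let $v_j=w_j-w_j^*$. Then $\sum_jv_j=0$ and $\sum_j\|v_j\|^2\le4$. As in Carmon, Livni and Yehudayoff (2024), we split the excess loss into a Bregman part and a linear part. Define
$$
B_j=L_j(w_j;z)-L_j(w_j^*;z)-1_{\{y\ne j\}}g_j\langle v_j,x\rangle\ge0,\qquad \xi_j=(1_{\{y\ne j\}}g_j-1_{\{y\ne o\}}g_o)x.
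$$
Because $\sum_jv_j=0$, the excess loss is $h_W=\sum_j(B_j+\langle v_j,\xi_j\rangle)$. Apply Lemma 2 to point masses at the $w_j$. By (3), $PB_j\le\Delta_j$.

*Step 1: the linear parts are small in mean.* Applying (4) at $W^*$ gives $\nu\|w_j^*-w_o^*\|\le q_j$. Hence $\|P\xi_j\|\le2q_j$ by (3). If $y\notin\{j,o\}$, then $\xi_j$ is a subgradient of $\phi_z$ at $w_j^*$, so $\langle v_j,\xi_j\rangle\le\phi_z(w_j)$. Therefore $P\langle v_j,\xi_j\rangle_+\le\Phi(w_j)+q_j\|v_j\|$. Using $|u|=2u_+-u$ and (4),
$$
P|\langle v_j,\xi_j\rangle|\le2\Delta_j+q_jr_j,\qquad r_j=2\|w_j-w_o^*\|+4\|v_j\|,\qquad\sum_jr_j^2\le144.\tag{6}
$$
The $j$th summand of $h_W$ is bounded by $2\|v_j\|$ and has absolute mean at most $3\Delta_j+q_jr_j$. By the Minkowski and Cauchy–Schwarz inequalities,
$$
(Ph_W^2)^{1/2}\le\sum_j\Big(\sqrt{6\|v_j\|\Delta_j}+\sqrt{q_j}\,r_j\Big)\le C\{1+\sqrt k\,\mathcal E(W)\}^{1/2}.\tag{7}
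$$

*Step 2: expectation.* Let $Z(r)=\sup_{\mathcal E(W)\le r}(P-P_n)h_W$ and $b_n=\sqrt{\kappa/n}+\sqrt{kD}/n$. We claim that
$$\mathbb EZ(r)\le r/2+Cb_n.\tag{8}$$
Apply Lemma 4(a) to each $L_j(w_j^*+v;z)-L_j(w_j^*;z)$. This gives
$$\mathbb EZ(r)\le\inf_{\tau>0}\{4\tau+k/(\tau n)\}=4\sqrt{k/n},\tag{9}$$
which proves (8) if $\kappa=k$ or $p\ge n$.

Otherwise $\kappa=\sqrt p$ and $p<n$. Put $\epsilon=p^{1/4}/\sqrt n$ and $\eta_j=\min\{1/8,\epsilon/\sqrt{q_j}\}$. Apply Lemma 4(c) to $B_j$, and Lemma 4(b) with $\eta_j$ to $\langle v_j,\xi_j\rangle$. By (6), the offsets sum to at most
$$
\sum_j\{\tfrac14\Delta_j+\eta_j(2\Delta_j+q_jr_j)+2\tau\|v_j\|^2\}\le\tfrac12\mathcal E(W)+21\epsilon+8\tau.
$$
Since $\sum_j\eta_j^{-2}\le64k+3\epsilon^{-2}$, $p\le2D$ and $p/n^2=\epsilon^4$, we obtain
$$\mathbb EZ(r)\le r/2+21\epsilon+8\tau+C(kD/n^2+\epsilon^2)/\tau.$$
Taking $\tau=b_n$ proves (8).

*Step 3: concentration.* We have $|h_W|\le2\sqrt k$. By (7) and Bousquet's (2002) inequality, with probability at least $1-e^{-t}$,
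$$Z(r)\le\tfrac32\mathbb EZ(r)+C\sqrt{(1+\sqrt k\,r)t/n}+C\sqrt k\,t/n.$$
By (8), this is less than $r$ for $r=C'(b_n+\sqrt{t/n}+\sqrt k\,t/n)$, with $C'$ large.

Suppose $\mathcal E(\hat W)>r$. By convexity, some $W$ on the segment from $W^*$ to $\hat W$ has $Ph_W=r$ and $P_nh_W\le0$. Then $Z(r)\ge r$, a contradiction. Rescaling gives the tail bound, and integration gives the bound in expectation. □

### A.4 Upper Bound in Theorem 3, and Corollary 1

The case $\kappa=k$ follows from (9).

**The ridge estimator.** Write $\lambda=n^{-1/4}$, and let $W$ be the estimator and $\hat\pi_j$ the class frequencies. Note that
$$\hat R(W)=\sum_jP_n\ell(\langle w_j,x\rangle)-P_n\ell(\langle w_y,x\rangle).\tag{10}$$
Move $w_j$ and $w_l$ toward each other by a fraction $h\in(0,1)$ of their distance. The result stays in $\mathcal W$, and the first sum in (10) does not increase. The last term changes by at most $h(\hat\pi_j+\hat\pi_l)\|w_j-w_l\|$. The ridge term decreases by $2\lambda h(1-h)\|w_j-w_l\|^2$.

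Letting $h\to0$, optimality gives $\|w_j-w_l\|\le(\hat\pi_j+\hat\pi_l)/(2\lambda)$. Averaging over $l$ and summing over $j$ gives $\sum_j\|w_j\|\le1/\lambda$. Since $\hat R(W)\le\hat R(W^*)+\lambda$, Lemma 1 with $\Theta=1$ yields
$$\mathbb E\,\mathcal E(W)\le\lambda+21/(\lambda\sqrt n)=22n^{-1/4}.$$
This argument and (9) hold in any separable Hilbert space. Applied to the feature map $(1,K(\cdot,x))/\sqrt2$, they prove Corollary 1.

**The Gibbs estimator.** Use the notation of Section 3.2. Put $\sigma_j^2=T_j/\lambda_j$, $t_j=8/(nT_j)$ and $\eta_j=t_j\sigma_j$. Since $\epsilon^2\ge1/n$,
$$
\eta_j=\frac{\epsilon}{50\sqrt{\hat q_j+\epsilon^2}}\le\frac1{50},\qquad t_j\sigma_j^2\le\epsilon,\qquad\sum_jp\sigma_j^2\le1,\qquad\sum_jpT_j=2\epsilon.
$$
The binomial bound $\mathbb E(\hat\pi_j+1/n)^{-1}\le1/\pi_j$, together with $q_j^2\le2\pi_j^2+8/k^2$, gives
$$\mathbb E\sum_j\frac{q_j^2}{\hat q_j+\epsilon^2}\le10.\tag{11}$$

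*Step 1: a comparator.* We construct $W^\circ\in\mathcal W$, depending only on $P$ and the first half of the sample, such that
$$\epsilon^2\sum_j\|w_j^\circ\|^2/\hat q_j\le5,\qquad\mathbb E\,\mathcal E(W^\circ)\le C\epsilon.\tag{12}$$
If $k\le4\epsilon^{-2}$, take $W^\circ=W^*$.

Otherwise let $I=\{j:\hat q_j<\epsilon^2\}$. Then $|I^c|\le2\epsilon^{-2}$ and $|I|\ge k/2$. Replace the vectors $w_j^*$, $j\in I$, by their average. By the sum-to-zero constraint, this average has squared norm at most $|I^c|/|I|^2$. Since $\hat q_j\ge1/k$, the first part of (12) follows. The population version of (10) and Jensen's inequality give
$$\mathcal E(W^\circ)\le\sum_{j\in I}\pi_j\|w_j^*-w_j^\circ\|\le\Big(\sum_{j\in I}\pi_j^2\Big)^{1/2}.$$
The second part follows from (11), because $1_{\{j\in I\}}\le2\epsilon^2/(\hat q_j+\epsilon^2)$.

*Step 2: empirical risk.* Lemma 3(a) and (2) give
$$\hat R(\rho)\le\hat R(W^\circ)+\sum_j\frac{\lambda_j}2\|w_j^\circ\|^2+\sum_jpT_j.$$
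By (12) and the independence of the two halves,
$$\mathbb E\hat R(\rho)\le R(W^*)+C\epsilon.\tag{13}$$

*Step 3: stability.* Replace one observation $z$ in the second half by an independent copy $z'$. Mark the resulting objects with primes. By exchangeability,
$$
\Gamma=\sum_j(\rho_j'-\rho_j)\{L_j(\cdot;z)-L_j(\cdot;z')\}\quad\text{satisfies}\quad\mathbb E\Gamma=2\,\mathbb E\{R(\rho)-\hat R(\rho)\}.
$$
Let $K_j=\mathrm{KL}(\rho_j'\|\rho_j)+\mathrm{KL}(\rho_j\|\rho_j')$. (For the link between this divergence and Gibbs generalization, see Aminian et al., 2021.) The form of the densities and (2) give
$$\sum_jT_jK_j=\langle\theta'-\theta,\bar W'-\bar W\rangle+\Gamma/n\le\Gamma/n.$$
Both sets of means sum to zero, so
$$\sum_j(\rho_j'-\rho_j)L_j(\cdot;z)=\sum_j(\rho_j'-\rho_j)\phi_z-(\rho_y'-\rho_y)\ell(\langle\cdot,x\rangle),$$
and likewise for $z'$. Apply Lemma 3(c) to each term, with reference measure $\rho_j'$ for $z$ and $\rho_j$ for $z'$. This gives
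$$\Gamma\le4\sum_jK_j/t_j+12\sum_j\eta_j(\rho_j'\phi_z+\rho_j\phi_{z'})+8\epsilon.$$
The first term is at most $\Gamma/2$. Given the first half, $\rho'$ is independent of $z$, and $\rho$ is independent of $z'$. Hence
$$\mathbb E\{R(\rho)-\hat R(\rho)\}\le24\,\mathbb E\sum_j\eta_j\,\rho_j\Phi+8\epsilon.$$

By Lemma 3(a), $\sum_j\rho_j\|w-w_o^*\|^2\le4$. So Lemma 2 and (11) bound the right side by
$$
\tfrac12\mathbb E\{R(\rho)-R(W^*)\}+48\,\mathbb E\Big(\sum_j\eta_j^2q_j^2\Big)^{1/2}+8\epsilon\le\tfrac12\mathbb E\{R(\rho)-R(W^*)\}+C\epsilon.
$$
Combining this with (13) gives $\mathbb ER(\rho)-R(W^*)\le C\epsilon$. Finally, $R(\bar W)\le R(\rho)$ by convexity. Splitting the sample affects only the constant. □

### A.5 Lower Bounds

We return to the original scale. We have $\ell(u)\ge\max(u,au)$, with equality for $u\ge-u_0$. Put $\gamma=(1-1/k)(a-1)$. The margins sum to zero, so the conditional risk at a point is at least
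$$
-u_j\ \text{ if the label is }j,\qquad\gamma\sum_l(u_l)_+=\frac\gamma2\|u\|_1\ \text{ if the label is uniform}.\tag{14}
$$

**Proof of the lower bound in Theorem 1.** Let $x_2,\dots,x_p$ be independent and uniform on $\{0,1\}$. Put $Q=\{a+1/(k-1)\}^{-1}$ and take $0<\delta\le\min\{1,a-1\}$. For $l\in\{2,\dots,p\}$ and $\omega=\pm1$, set
$$P(y\ne2\mid x)=Q_x=Q\{1-\omega\delta(2x_l-1)\},$$
and spread this mass equally over the other classes. The conditional risk is at least
$$aQ_xu_2-\{1-Q_x/(k-1)\}u_2=-\omega\delta(2x_l-1)u_2.$$
Thus $R(W)\ge-\omega\delta w_{2,l}/2$.

Put $t=s\min\{1/6,u_0/2\}$. The function $f=t\mathcal Y_2\{1+\omega(2x_l-1)\}/2$ lies in $\mathcal F(s)$, since $\|\mathcal Y_2\|_1\le3$. Its margins are at least $-u_0$, since $s\le k$. It therefore attains equality, and its risk is $-\delta t/2$.

Draw $(l,\omega)$ uniformly. For an estimator $\tilde W$, put $\xi=\omega\tilde w_{2,l}/s$, and note that $\|\tilde w_2\|_1\le s$. Consider the null law under which the data are generated with $\delta=0$. Under it, $\xi$ is symmetric, $|\xi|\le1$ and $\mathbb E_0\xi^2\le1/(p-1)$. By convexity $\mathbb E_0p^{\xi^2}\le2$, and so $\log\mathbb E_0e^{\lambda\xi}\le C\lambda^2/\log p$ for all $\lambda$.

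The divergence of the true joint law from the null law is at most $n\delta^2Q/(1-Q)\le n\delta^2/(a-1)$. The entropy inequality gives
$$\mathbb E\xi\le C\delta\sqrt{n/\{(a-1)\log p\}}.$$
With $\delta=c\min\{1,\sqrt{\log(p)/n}\}$ and $c$ small, this is at most $t/(2s)$. The average estimation error is then at least $\delta t/4$. □

**Proof of the lower bound in Theorem 3.**

*Step 1: coordinates.* Let $M$ be the largest power of two with $2M+1\le p$, so $M\ge p/4$. Let $H$ be a Hadamard matrix of order $M$. For $\zeta\in\mathbb R^M$ with $\|\zeta\|_1\le1$, use the input
$$x(\zeta)=\big(1,\ (\mathbf 1+H\zeta)/2,\ (\mathbf 1-H\zeta)/2,\ 0,\dots,0\big)\in[0,1]^p.$$
Every $f\in\mathcal F(s)$ has margins $u(\zeta)=u(0)+\Omega\zeta$, with $\|\Omega\|_F^2\le sp$. Conversely, suppose the rows $\Omega_j$ sum to zero and $\|\Omega\|_F^2\le sp/8$. Then $u=\Omega\zeta$ is realized in $\mathcal F(s)$ by $w_j=(0,H\Omega_j,-H\Omega_j,0)/M$.

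Put
$$n_*=\min\{n,\lfloor p/12\rfloor\},\qquad m=\min\{\lfloor k/2\rfloor,\lfloor\sqrt{n_*}\rfloor\},\qquad N=\lfloor n_*/m^2\rfloor.$$
Then $m\asymp\kappa$ and $Nm^2\asymp\min(n,p)$. Choose distinct standard basis vectors $e_{bj},e_{bj}',v_{bi}$ of $\mathbb R^M$, for $b\le N$, $j\le m$ and $i\le m^2$. This is possible because $3n_*\le M$. Write $j'=j+m$.

*Step 2: distributions.* Fix signs $\omega=(\omega_{bij})$, a number $\delta\in(0,1)$, and $\alpha=(2+5/\gamma)^{-1}$. Draw $b,j,i$ uniformly and generate an observation of one of three types.

1. With probability $\alpha$ each, take $(\zeta,y)=(e_{bj},j)$ or $(e_{bj}',j')$.
2. With probability $\alpha/\gamma$, take $\zeta=(e_{bj}+e_{bj}')/2$ and a uniform label.
3. With probability $4\alpha/\gamma$, take a uniform label and $\zeta=\pm\zeta_0$ with a fair sign, where
$$\zeta_0=\frac12v_{bi}+\frac1{4m}\sum_{l\le m}\sigma_l(e_{bl}-e_{bl}').$$
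Here the $\sigma_l$ are independent signs with means $\delta\omega_{bil}$.

For $f\in\mathcal F(s)$ define
$$A_{bij}=\langle\Omega_j-\Omega_{j'},v_{bi}\rangle,\qquad V_{bjl}=\langle\Omega_j-\Omega_{j'},e_{bl}-e_{bl}'\rangle.$$
Then $\sum A_{bij}^2\le2sp$ and $\sum V_{bjl}^2\le4sp$.

By (14) and $\sum_l(u_l)_+\ge u_j+u_{j'}$, types 1 and 2 contribute at least $-\frac{\alpha}{2Nm}\sum_{b,j}V_{bjj}$ to the risk. After averaging over the fair sign, type 3 contributes at least
$$2\alpha\,\mathbb E\|\Omega\zeta_0\|_1\ge2\alpha\,\mathbb E\sum_{j\le m}\sigma_j\langle\Omega_j-\Omega_{j'},\zeta_0\rangle.$$
On expanding, the terms $V_{bjj}$ cancel. We are left with
$$
R(f)\ge\frac{\alpha\delta}{Nm^2}\Big\{\sum_{b,i,j}\omega_{bij}A_{bij}+\frac\delta{2m}\sum_b\sum_{j\ne l}V_{bjl}\sum_i\omega_{bij}\omega_{bil}\Big\}.\tag{15}
$$

*Step 3: a good classifier.* Let $\mathbf e_j$ now denote the basis of $\mathbb R^k$. Define $\Omega$ by
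$$
\Omega e_{bj}=t(\mathbf e_j-\mathbf 1/k),\quad\Omega e_{bj}'=t(\mathbf e_{j'}-\mathbf 1/k),\quad\Omega v_{bi}=-\frac t{2m}\sum_{j\le m}\omega_{bij}(\mathbf e_j-\mathbf e_{j'}),
$$
with all other columns zero. Then $\|\Omega\|_F^2\le3Nmt^2$, and
$$\Omega\zeta_0=\frac t{4m}\sum_j(\sigma_j-\omega_{bij})(\mathbf e_j-\mathbf e_{j'}).$$
All margins on the support are at least $-t/(2m)$.

Take $t=c_1\sqrt{sp/(Nm)}$. The condition on $s$ gives $sp\le CNm^3$. So for small $c_1$ this classifier is feasible and $t\le2mu_0$. Every inequality leading to (15) is then an equality, and its risk is $-\alpha\delta t$.

*Step 4: any estimator.* Draw $\omega$ uniformly, and put $\delta=c_2\sqrt{Nm^2/n}\le c_2$. Reveal to the estimator all auxiliary variables used to generate the sample, and let $\bar\omega_{bij}$ be the posterior mean of $\omega_{bij}$.

The posterior factorizes. The expected number of signs that carry information about $\omega_{bij}$ is at most $n/(Nm^2)$, and each has divergence at most $\delta^2$ from a fair sign. So the mutual information is at most $c_2^2$, and Pinsker's inequality gives $\mathbb E\bar\omega_{bij}^2\le2c_2^2$.

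By the Cauchy–Schwarz inequality, the first term in braces in (15) has mean at least $-2c_2\sqrt{spNm^3}$. Since $\mathbb E(\sum_i\omega_{bij}\omega_{bil})^2=m^2$ for $j\ne l$, the second has mean at least $-\delta\sqrt{spNm^2}$. Therefore
$$\mathbb ER(\tilde f)\ge-3c_2\alpha\delta\sqrt{sp/(Nm)}.$$
With $c_2=c_1/6$, the average estimation error is at least $\alpha\delta t/2\ge c\sqrt{sp\,m/n}$. □

**Proof of Theorem 4.** Let $\zeta$ be uniform on $\{\pm1\}^M$, where $M=C_1n$ for a large integer $C_1$, and set $C_0=4C_1$. Let $y$ be uniform and independent of $\zeta$. Form $x$ from the intercept, $r=\lfloor(p-1)/(2M)\rfloor$ copies of $((\mathbf 1+\zeta)/2,(\mathbf 1-\zeta)/2)$, and zeros. Then $rM\ge p/8$.

Write the margins as $u_j=\langle b_j,(1,\zeta)\rangle$. By (14) and Khintchine's inequality,
$$R(f)\ge C^{-1}(a-1)\sum_j\|b_j\|.\tag{16}$$
Hence $f=0$ is optimal, $d_{n,p,k}=0$ and $\mathcal E=R$.

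For $C_1$ large, two events hold together with probability at least $1/2$. First, all singular values of $(\zeta_1,\dots,\zeta_n)$ lie in $[\sqrt M/2,3\sqrt M/2]$ (Vershynin, 2018, Theorem 4.6.1). Second, every class has at most $6n/k$ observations, by Chernoff's bound and $k\log k\le n$.

On these events, put $t=\min\{1/8,u_0\}\sqrt{sp/n}$. The minimum-norm solution of $\Omega\zeta_i=t(\mathbf e_{y_i}-\mathbf 1/k)$, $i\le n$, has rows summing to zero and $\|\Omega\|_F^2\le4nt^2/M$. Spreading it over the $r$ copies gives $\sum_j\|w_j\|^2=2\|\Omega\|_F^2/r\le s$. Since $t/k\le u_0$, its empirical risk is $-t(1-1/k)\le-t/2$.

For any minimizer $\hat f$, (14) therefore gives
$$
\frac t2\le-\hat R(\hat f)\le\frac1n\sum_j\|\hat b_j\|\,\Big\|\sum_{i:y_i=j}(1,\zeta_i)\Big\|\le\frac C{\sqrt k}\sum_j\|\hat b_j\|.
$$
Substituting in (16) proves the theorem. □
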